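# Robust Generalization Bounds for Rank-sparse Neural Networks: Nuclear Norms Suffice, Distance to Initialization Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been unknown whether the spectrally normalized margin bound of Bartlett, Foster and Telgarsky holds for the adversarially robust loss. Existing extensions either pay a power of the width or input dimension, or replace its $(2,1)$ norm by the larger entrywise $\ell_1$ norm. We settle the question for elementwise activations and $\ell_q$ attacks with $q=1$ or $2\le q\le\infty$. With zero reference matrices, the bound holds up to logarithms, even when the $(2,1)$ norm is replaced by the smaller *nuclear* norm. At a fixed normalized margin, networks of depth $L$ and rank $r$ therefore have robust sample complexity $\widetilde O(L^3r^2)$, with width and dimension entering only through logarithms. Under $\ell_2$ attacks, the dependence on the nuclear norm is optimal, and no Schatten $p$ norm with $p>1$ can take its place. With nonzero reference matrices the bound is false: one trainable neuron can cause a constant robust generalization gap.

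## 1 Introduction

Neural networks trained against an adversary can fit their perturbed training data and still fail on perturbed test data. This has prompted a search for robust counterparts of the classic norm-based generalization bounds [12, 24]. The main target has been the bound of Bartlett, Foster and Telgarsky [3]. For $N$ inputs of norm at most $B$, margin $\gamma$ and weight matrices $A_1,\dots,A_L$, it scales as

$$
\widetilde O\left(\frac{B\prod_\ell\|A_\ell\|}{\gamma\sqrt N}\left(\sum_{\ell=1}^L\frac{\|(A_\ell-M_\ell)^\top\|_{2,1}^{2/3}}{\|A_\ell\|^{2/3}}\right)^{3/2}\right).\tag{1.1}
$$

Here $\|A\|$ is the spectral norm and $\|A^\top\|_{2,1}$ is the sum of the norms of the rows. The $M_\ell$ are fixed *reference matrices*, usually zero or the initialization.

The proof of (1.1) covers each layer on a fixed set of $N$ inputs. An adversary chooses its inputs after seeing the network, so the argument breaks down. Yin, Ramchandran and Bartlett [24] could carry it out only for a surrogate loss and one hidden layer. The closest result for the true robust loss is due to Xiao, Sun, Long and Su [22]. For attacks of Euclidean radius $\rho$, it reads

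$$
\widetilde O\left(\frac{(B+\rho)\prod_\ell\|A_\ell\|}{\gamma\sqrt N}\left(\sum_{\ell=1}^L\frac{\|A_\ell\|_{1,1}^{2/3}}{\|A_\ell\|^{2/3}}\right)^{3/2}\right),\tag{1.2}
$$

where $\|A\|_{1,1}=\sum_{i,j}|A_{ij}|$. They point out that the cover behind the $(2,1)$ norm depends on the data, which obstructs its use under attack. The difference can be large. A flat $W\times W$ matrix of rank one and spectral norm $1$ has entrywise $\ell_1$ norm $W$, $(2,1)$ norm $\sqrt W$, and nuclear norm $1$.

We determine when (1.1) survives an attack. Our starting point is *parametric interpolation*, which Ledent, Alves and Lei [15] use to bound the clean generalization gap of rank-sparse networks. They threshold the singular values of each layer. The large ones are few and are handled by counting parameters, while the small ones are handled by a norm-based cover. We apply such a split in the singular basis to each neuron *and to each possible input*, at all thresholds at once. The resulting covers of the hidden layers are valid for every input, including those an adversary picks.

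Our contributions are as follows.

- We prove (1.1) for the robust loss when $M_\ell=0$, with the **nuclear norm** $\|A_\ell\|_*$ in place of the $(2,1)$ norm (Theorem 3.1). This improves on (1.2) by a factor of up to the width.
- We show that the dependence on the nuclear norm is **optimal**. Under Schatten $p$ constraints, the robust rate is $N^{-1/(2\max(p,1))}$ up to logarithms (Corollary 3.2 and Theorem 3.3). The usual rate $N^{-1/2}$ thus holds exactly when $p\le1$.
- We show that (1.1) is **false** under attack when reference matrices are allowed, already for two layers and one trainable neuron (Theorem 3.4).

## 2 Related Works

**Robust generalization bounds.** Adversarial Rademacher complexity was introduced in [12, 24]. Bounds for the true robust loss were proved for one hidden layer in [2], and for deep networks by covering the weights [21], by covering the attack set [17], and by PAC-Bayesian arguments [23]. Each contains a power of the width or of the input dimension. Bound (1.2) has no such explicit factor, and it allows more general attack sets and nonlinearities than we do. Appendix B compares the results.

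**Clean bounds.** Size-independent bounds are known under Frobenius constraints [11], and under combined Frobenius and spectral constraints [26]. Theorem 3.3 shows that neither kind of constraint gives the rate $N^{-1/2}$ under attack. Parametric interpolation originated in matrix completion [14]. Its application to networks [15] involves no adversary and retains a factor of the width, since it counts the parameters of the singular vectors.

**Sketching.** Turning short random descriptions of a network into covers by taking medians is the approximate description length method of Daniely and Granot [6, 7]. We also use Maurey's sampling argument and the telescoping sum of multilevel Monte Carlo [10]. Our estimate of an inner product from two independent sparse sketches resembles simultaneous message protocols [1]. The new step is to sketch the input as well as the neuron, with sizes that balance at the nuclear norm.

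**Lower bounds.** Hiding labels in a codeword is an idea of Feldman [8] from stochastic convex optimization. Magen and Shamir [16] show that nonzero reference matrices can destroy clean size-independent bounds under Frobenius constraints, using a general Lipschitz function as the decoder. Our decoder must be a ReLU layer of small spectral norm, so we let the adversary supply a certificate for the layer to check. This is a proof of proximity in the sense of [4]. We build it from expander-type codes [19], nested as in [13].

## 3 Main Results

We consider networks

$$F_A(x)=A_L\sigma_{L-1}\big(A_{L-1}\cdots\sigma_1(A_1x)\cdots\big),\qquad A_\ell\in\mathbb R^{w_\ell\times w_{\ell-1}}.$$

Each $\sigma_\ell$ is a fixed $1$-Lipschitz scalar function with $\sigma_\ell(0)=0$, applied elementwise. We write $d=w_0$ and $W=\max_\ell w_\ell$. Inputs satisfy $\|x\|\le B$. The loss $l:\mathbb R^{w_L}\times\mathcal Y\to[0,1]$ is $\kappa$-Lipschitz with respect to the $\ell_\infty$ norm. The multi-class margin loss is an example, with $\kappa=2/\gamma$.

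The adversary adds a vector from a set $\Delta$ contained in the Euclidean ball of radius $\rho$. The robust loss is

$$l_\Delta(F;x,y)=\sup_{\zeta\in\Delta}l(F(x+\zeta),y).$$

We call $\Delta$ *admissible* if it is a centered $\ell_1$ ball or a centered *zonoid*, meaning a Hausdorff limit of sets $G[-1,1]^n$ with $G\in\mathbb R^{d\times n}$. Zonoids include all $\ell_q$ balls with $2\le q\le\infty$ [5], together with their linear images and Minkowski sums. For an $\ell_\infty$ ball of radius $\epsilon$ we have $\rho=\epsilon\sqrt d$. This dependence is necessary even for linear predictors [24].

We write $\mathrm{GAP}_\Delta(F)$ for the expected robust loss minus its average over $N$ i.i.d. samples. With independent uniform signs $\varepsilon_i$, the adversarial Rademacher complexity is

$$\mathfrak R_\Delta(\mathcal F)=\mathbb E_\varepsilon\sup_{F\in\mathcal F}\frac1N\sum_{i=1}^N\varepsilon_i\,l_\Delta(F;x_i,y_i).$$

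The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Upper Bounds

**Theorem 3.1.** *Fix $s_\ell>0$ and $\nu_\ell\ge1$. Let $\mathcal F$ be the class of networks with $\|A_\ell\|\le s_\ell$ and $\|A_\ell\|_*\le\nu_\ell s_\ell$ for all $\ell$. Put*

$$\Gamma=\kappa(B+\rho)\prod_{\ell=1}^Ls_\ell,\qquad \mathcal R=\Gamma\Big(\sum_{\ell=1}^L\nu_\ell^{2/3}\Big)^{3/2}.$$

*For every admissible $\Delta$ and every sample,*

$$\mathfrak R_\Delta(\mathcal F)\le C\log^C(2NW)\,\frac{\mathcal R}{\sqrt N}.$$

*Consequently, with probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*

$$\mathrm{GAP}_\Delta(F)\le C\log^C(2NW)\frac{\mathcal R}{\sqrt N}+3\sqrt{\frac{\log(2/\delta)}{2N}}.$$

Since $\|A\|_*\le\|A^\top\|_{2,1}\le\|A\|_{1,1}$, this gives the robust form of (1.1) with $M_\ell=0$. In our setting it also implies (1.2), up to logarithms. If all weight matrices have rank at most $r$, we may take $\nu_\ell=r$. A gap of $\epsilon$ is then reached with $\widetilde O(\Gamma^2L^3r^2/\epsilon^2)$ samples, apart from the confidence term.

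One more thresholding step handles every Schatten index. We write $\|A\|_{\mathrm{sc},p}^p$ for the sum of the $p$th powers of the singular values.

**Corollary 3.2.** *Let $0<p<\infty$ and $r\ge1$. Replace the nuclear norm constraints in Theorem 3.1 by $\|A_\ell\|_{\mathrm{sc},p}^p\le rs_\ell^p$. Then*

$$\mathfrak R_\Delta(\mathcal F)\le C\log^C(2NW)\;\Gamma L\left(r\sqrt{L/N}\right)^{1/\max(p,1)}.$$

### 3.2 Lower Bounds

Both lower bounds use two-layer ReLU networks with scalar output, $B=1$, and a Euclidean ball $\Delta$ of some radius $\rho\le1$. All labels are $+1$. The *robust margin* of $F$ at $x$ is $\inf_{\zeta\in\Delta}F(x+\zeta)$. The loss is the ramp $l^\gamma(z)=\min(1,\max(0,1-z/\gamma))$.

**Theorem 3.3.** *Take the loss $l^1$.*

*(a) Let $\nu\ge16$ and $N\ge\nu^2$. There are an architecture with $W\le C\nu\log^C\nu$, a radius $\rho$ and a sample for which the class $\{\|A_1\|,\|A_2\|\le1,\ \|A_1\|_*\le\nu\}$ satisfies*

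$$\mathfrak R_\Delta\ge\frac{c}{\log^C\nu}\cdot\frac{\nu}{\sqrt N}.$$

*(b) Let $p\ge1$ and $N\ge256$. There are an architecture with $W\le C\sqrt N\log^CN$, a radius $\rho$ and a sample for which the class $\{\|A_1\|_{\mathrm{sc},p},\|A_2\|_{\mathrm{sc},p}\le1\}$ satisfies*

$$\mathfrak R_\Delta\ge \frac{c}{\log^CN}\,N^{-1/(2p)}.$$

In part (a), $A_1$ has Frobenius norm at most $\sqrt\nu$, so the clean complexity is $O(\sqrt{\nu/N})$ by [11]. The attack therefore raises the dependence of the sample complexity on $\nu$ from linear to quadratic.

**Theorem 3.4.** *For every $N\ge2$ there are a margin $\gamma\ge c/\log^CN$, a radius $\rho$, a distribution, and reference matrices $M_1,M_2$ with $W\le CN\log^CN$, such that the following holds. For every sample of size $N$, some network satisfies*

$$\|A_1\|,\|A_2\|\le1,\qquad A_2=M_2,\qquad\|(A_1-M_1)^\top\|_{2,1}\le1,$$

*and has $\mathrm{GAP}_\Delta\ge1/2$ for the loss $l^\gamma$. Moreover, $A_1$ differs from $M_1$ in one fixed row.*

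For this class, (1.1) is $\widetilde O(N^{-1/2})$. It bounds the clean gap but cannot bound the robust gap, whatever polylogarithmic factors are allowed.

### 3.3 Proof Sketches

**Upper bound.** We cut the network in the middle of each singular value decomposition. Each piece between two cuts maps one fixed ellipsoid into another and is an average over neurons. We cover these pieces in the supremum norm.

Fix a threshold $t$. In suitably weighted singular coordinates, both a neuron and an input have $\ell_1$ norm $\widetilde O(\nu)$. We store the coordinates above $t$ and sample those below $t$. Each vector then costs $\widetilde O(\nu/t)$ bits, and the two sketches determine the preactivation to within $O(t)$.

Passing from threshold $2t$ to threshold $t$ changes the contribution of a random neuron by $O(t)$ in $L^2$. We estimate the mean change to accuracy $\eta$, simultaneously for all input sketches. Up to logarithms, the number of bits needed is

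$$\underbrace{t^2/\eta^2}_{\text{neurons per estimate}}\times\underbrace{\nu/t}_{\text{union bound over inputs}}\times\underbrace{\nu/t}_{\text{bits per neuron}}=\frac{\nu^2}{\eta^2}.$$

The threshold cancels, so all scales together cost $\widetilde O(\nu^2/\eta^2)$. Finally, the support function of a zonoid is itself a one-hidden-layer network. The same estimate therefore covers the image of the attack set.

**Lower bounds.** The weights store a codeword that encodes $k$ labels, and the clean input names one of them. A successful attack is a certificate that this label equals one. A ReLU layer of polylogarithmic spectral norm can check the certificate. In Theorem 3.4 the checker sits in the reference matrices, where (1.1) does not charge for its size. In Theorem 3.3 it has rank $O(k)$ and is shared among $k$ codewords.

## 4 Conclusion and Future Directions

The spectrally normalized bound survives the standard attacks when weights are measured from the origin. The nuclear norm is the weakest Schatten norm for which this is true. When weights are measured from arbitrary reference matrices, the bound fails.

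Our upper bound does not cover $\ell_q$ attacks with $1<q<2$ or non-elementwise activations. We have not optimized its logarithms or shown that its depth dependence is necessary. The lower bounds concern guarantees that are uniform over a class, and they do not show that a particular training algorithm finds the bad networks. It remains open whether Theorem 3.4 holds at a random initialization.

## References

1. A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.
2. P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.
3. P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
4. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
5. E. Bolker. A class of convex bodies. *Trans. AMS*, 1969.
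6. A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
7. A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
8. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
9. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed., 2018.
10. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
11. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
12. J. Khim, P.-L. Loh. Adversarial risk bounds via function transformation. Preprint, 2018.
13. V. Kumar, G. Mon. Relaxed local correctability from local testing. *STOC*, 2024.
14. A. Ledent, R. Alves. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.
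15. A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.
16. R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
17. W. Mustafa, Y. Lei, M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.
18. G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
19. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
20. R. Vershynin. *High-Dimensional Probability*, 2018.
21. J. Xiao, Y. Fan, R. Sun, Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 2026.
22. J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
23. J. Xiao, R. Sun, Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. *NeurIPS*, 2023.
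24. D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.
25. T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
26. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## A Table of Notation

| Notation | Meaning |
|---|---|
| $\mathbb B$ | Euclidean unit ball of $\mathbb R^W$ |
| Contraction | Matrix of spectral norm at most $1$ |
| $D_\nu$ | Diagonal matrix with entries $\min(1,\nu/k)$, $k=1,\dots,W$, for $\nu\ge1$ |
| $\mu$ | $\operatorname{tr}D_\nu$, which satisfies $1\le\mu\le\min(W,\nu(1+\log W))$ |
| $\eta$-cover | Finite set within distance $\eta$ of every element of a class, not necessarily contained in it |
| $\widetilde O$ in Appendices C and D | Hides $C\log^C(2NW/\eta)$, where $\eta$ is the accuracy of the cover |

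## B Table of Comparison to Existing Literature

The table lists bounds for the true robust loss of deep networks. It omits logarithms and the common factor $\kappa(B+\rho)/\sqrt N$. Here $\Pi$ is the product of the spectral norms, and $\bar A_\ell$ is $A_\ell$ divided by its spectral norm.

| Technique | Bound | Reference |
|---|---|---|
| Cover of the weights | $W\sqrt L\prod_\ell\lVert A_\ell\rVert_{\mathrm{Fr}}$ | [21] |
| PAC-Bayes | $\Pi L\sqrt W\big(\sum_\ell\lVert\bar A_\ell\rVert_{\mathrm{Fr}}^2\big)^{1/2}$ | [23] |
| Uniform cover | $\Pi\big(\sum_\ell\lVert\bar A_\ell\rVert_{1,1}^{2/3}\big)^{3/2}$ | [22] |
| Parametric interpolation | $\Pi\big(\sum_\ell\lVert\bar A_\ell\rVert_*^{2/3}\big)^{3/2}$ | Theorem 3.1 |

By Hölder's inequality and $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_{\mathrm{Fr}}$, the last row is at most the second row with $W$ replaced by the largest rank.

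## C Generalization Bounds for Fully Connected Networks

This section deduces the upper bounds from the one-layer covers of Appendix D.

**Proof of Theorem 3.1.**

*Step 1: normalization.* Put $\lambda_\ell=(B+\rho)\prod_{i\le\ell}s_i$. Divide the inputs and $\Delta$ by $\lambda_0$, and divide $A_\ell$ by $s_\ell$. Replace $\sigma_\ell$ by $\sigma_\ell(\lambda_\ell\,\cdot)/\lambda_\ell$ and $l(\cdot,y)$ by $l(\lambda_L\,\cdot,y)$. The robust losses do not change. We may thus assume that $B+\rho=1$, that all $s_\ell=1$, and that the loss is $\Gamma$-Lipschitz.

*Step 2: cutting the network.* The $k$th singular value of $A_\ell$ is at most $\min(1,\nu_\ell/k)$. Hence $A_\ell=U_\ell D_{\nu_\ell}V_\ell^\top$ for contractions $U_\ell,V_\ell$ with $W$ columns. Define

$$q_1=D_{\nu_1}V_1^\top(x+\zeta),\qquad q_{\ell+1}=\Phi_\ell(q_\ell),\qquad\Phi_\ell(q)=D_{\nu_{\ell+1}}V_{\ell+1}^\top\sigma_\ell(U_\ell q).$$

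Then $F_A(x+\zeta)=U_Lq_L$. Each $\Phi_\ell$ is $1$-Lipschitz. Each $q_\ell$ lies in the ellipsoid $E_\ell=D_{\nu_\ell}\mathbb B$, which does not depend on the network.

*Step 3: covering the pieces.* Set $\nu_0=\nu_{L+1}=1$ and $\bar\nu_\ell=\max(\nu_\ell,\nu_{\ell+1})$ for $0\le\ell\le L$. Let $\eta_0,\dots,\eta_L\in(0,1)$. We cover four kinds of objects.

1. *The points $D_{\nu_1}V_1^\top x_i$, $i\le N$.* Proposition D.5(a) covers them to Euclidean accuracy $\eta_0$.

2. *The maps $\Phi_\ell$ on $E_\ell$, for $1\le\ell<L$.* The uniform distance between two such maps equals the uniform distance between the functions
$$(h',h)\mapsto\langle V_{\ell+1}D_{\nu_{\ell+1}}h',\sigma_\ell(U_\ell D_{\nu_\ell}h)\rangle,\qquad h',h\in\mathbb B.$$
Both diagonal matrices equal a contraction times $D_{\bar\nu_\ell}$. Proposition D.4 therefore covers these functions to accuracy $\eta_\ell$.

3. *The matrix $U_LD_{\nu_L}$.* Proposition D.5(b) covers it to accuracy $\eta_L$ in the largest row norm.

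4. *The convex set $D_{\nu_1}V_1^\top\Delta$.* We cover its support function on $\mathbb B$ to accuracy $2\eta_0$, as follows.

If $\Delta$ is an $\ell_1$ ball of radius $\rho'\le1$, the support function is $h\mapsto\rho'\|V_1D_{\nu_1}h\|_\infty$. Proposition D.5(b) applies to it.

If $\Delta=G[-1,1]^n$ has Euclidean radius at most $3/2$, Lemma F.3 gives $G=R^\top\operatorname{diag}(b)$ with $\|R\|\le1$, $b\ge0$ and $\|b\|\le2$. The support function is then

$$h\mapsto\|G^\top V_1D_{\nu_1}h\|_1=\langle b,|RV_1D_{\nu_1}h|\rangle.$$

This is $2g(e_1,h)$ for a function $g$ of Proposition D.4, with activation $|\cdot|$, $U=RV_1$ and $V=be_1^\top/2$. That activation is positively homogeneous, so $n$ is unrestricted. A finite cover of a class also covers its uniform closure, which handles all zonoids of radius at most $1$.

The number of combinations of cover elements has logarithm $\sum_{\ell=0}^L\widetilde O(\bar\nu_\ell^2/\eta_\ell^2)$.

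*Step 4: comparing two networks.* Suppose $A$ and $A'$ are assigned the same cover elements. The Hausdorff distance between compact convex sets is the uniform distance between their support functions on $\mathbb B$. So for each $i$ and each $\zeta\in\Delta$, some $\zeta'\in\Delta$ gives $\|q_1-q_1'\|\le2\eta_0+4\eta_0$. Since $q'_\ell\in E_\ell$,

$$\|q_{\ell+1}-q'_{\ell+1}\|\le\|\Phi_\ell(q_\ell)-\Phi_\ell(q'_\ell)\|+\|\Phi_\ell(q'_\ell)-\Phi'_\ell(q'_\ell)\|\le\|q_\ell-q'_\ell\|+2\eta_\ell.$$

Likewise $\|U_Lq_L-U'_Lq'_L\|_\infty\le\|q_L-q'_L\|+2\eta_L$. Taking the supremum over $\zeta$ and then exchanging the two networks gives

$$\max_i\big|l_\Delta(F_A;x_i,y_i)-l_\Delta(F_{A'};x_i,y_i)\big|\le6\Gamma\sum_{\ell=0}^L\eta_\ell.$$

*Step 5: the entropy integral.* For $\mathcal R/\sqrt N\le\epsilon\le\Gamma$, choose

$$\eta_\ell=\frac{\epsilon\,\bar\nu_\ell^{2/3}}{6\Gamma\sum_{j=0}^L\bar\nu_j^{2/3}}.$$

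We have $\sum_{j=0}^L\bar\nu_j^{2/3}\le2\sum_{j=1}^L\nu_j^{2/3}$, so $1/(12\sqrt N)\le\eta_\ell<1$. One representative for each combination of cover elements gives an $\epsilon$-cover of the robust losses on the sample. Its size satisfies

$$\log\mathcal N(\epsilon)\le C\log^C(2NW)\,\mathcal R^2/\epsilon^2.$$

For $\epsilon\ge\Gamma$, the single vector $(l(0,y_i))_i$ is a cover. Lemma F.1 with $\alpha=\mathcal R/\sqrt N$ now proves both claims, because $\Gamma/\alpha\le\sqrt N$. ∎

**Proof of Corollary 3.2.** Normalize as in Step 1. If $p\le1$, then $\|A_\ell\|_*\le r$ and Theorem 3.1 applies directly.

Let $p>1$ and $\tau=(r\sqrt{L/N})^{1/p}$. If $\tau\ge1$, the claim follows from $\mathfrak R_\Delta\le\Gamma$. Otherwise, delete the singular values below $\tau$ in every layer. Each robust loss changes by at most $\Gamma L\tau$, and each remaining matrix has nuclear norm at most $r\tau^{1-p}$. Theorem 3.1 gives

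$$\mathfrak R_\Delta\le\Gamma L\tau+C\log^C(2NW)\,\frac{\Gamma L^{3/2}r\tau^{1-p}}{\sqrt N}.$$

The last fraction equals $\Gamma L\tau$. ∎

## D Covering Numbers with Nuclear Norm Constraints (One Layer Case)

Fix $\nu\ge1$. Write $D=D_\nu$, $\mu=\operatorname{tr}D$ and $S=(\mu D)^{1/2}$, with diagonal entries $D_k$ and $S_k$. Then $\|S\|=\sqrt\mu$, and Cauchy–Schwarz gives $\|Su\|_1\le\mu\|u\|$.

We use the following consequence of Hoeffding's inequality twice. If $b$ independent estimates each fall in a given interval with probability at least $3/4$, their median falls in it with probability at least $1-e^{-b/8}$.

**Lemma D.1 (splitting a vector at a threshold).** *Let $t>0$ and $m=\lceil2\mu/t\rceil$. There is a fixed set of at most $(2W+1)^{2m}$ vectors with the following property. For each $a\in\mathbb R^W$ with $\|a\|_1\le2\mu$, there is a random element $\tilde a$ of this set such that*

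$$\mathbb E\tilde a=a,\qquad\operatorname{Cov}(\tilde a)\preceq\operatorname{diag}\big(\min(t^2,t|a_k|)\big).$$

*Proof.* Write $a=t(n+f)$, where $n\in\mathbb Z^W$ is $a/t$ rounded toward zero. The head $n$ is supported on the coordinates with $|a_k|\ge t$, and $\|n\|_1\le m$. The tail satisfies $\|f\|_1\le m$ and $|f_k|\le\min(1,|a_k|/t)$.

Draw independent vectors $\xi_1,\dots,\xi_m$. Each equals $\operatorname{sign}(f_k)e_k$ with probability $|f_k|/m$, and equals zero with the remaining probability. Set $\tilde a=t(n+\sum_i\xi_i)$. Its mean is $a$ and its covariance is at most $t^2\operatorname{diag}(|f_k|)$. Finally, $\tilde a/t$ is an integer vector of $\ell_1$ norm at most $2m$, which gives the count. ∎

**Lemma D.2 (inner products from independent sketches).** *Let $0<t\le\mu$ and $0<\delta\le1/2$. There are a finite set $\Omega_t$ with*

$$\log|\Omega_t|\le C(\mu/t)\log(2W+1)\log(1/\delta),$$

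*a randomized encoder $Q_t$ with values in $\Omega_t$, and a map $\mathrm{Dec}_t:\Omega_t^2\to[-2\sqrt\mu,2\sqrt\mu]$ with the following property. Suppose $\|u\|^2\le3$ and $\|h\|\le1$, and encode $u$ and $h$ independently. With probability at least $1-\delta$, the number $\hat\beta=\mathrm{Dec}_t(Q_tu,Q_th)$ satisfies*

$$|\hat\beta|\le|\langle u,Sh\rangle|,\qquad|\hat\beta-\langle u,Sh\rangle|\le10t.$$

*Proof.* Apply Lemma D.1 independently to $Su$ and $Sh$. This gives vectors $\tilde a,\tilde b$ with covariances $\Sigma_a,\Sigma_b$. The estimate $\tilde a^\top S^{-1}\tilde b$ has mean $\langle u,Sh\rangle$. Its variance is

$$h^\top\Sigma_ah+u^\top\Sigma_bu+\operatorname{tr}(\Sigma_aS^{-1}\Sigma_bS^{-1})\le t^2\|h\|^2+t^2\|u\|^2+\sum_k\frac{tS_k|u_k|\cdot tS_k|h_k|}{S_k^2}\le6t^2.$$

By Chebyshev's inequality, the error exceeds $5t$ with probability less than $1/4$.

Let $Q_t$ consist of $\lceil8\log(1/\delta)\rceil$ independent sketches. The decoder takes the median $z$ of the corresponding estimates and forms $\operatorname{sign}(z)\max(|z|-5t,0)$. It then clips this value to $[-2\sqrt\mu,2\sqrt\mu]$. When the median has error at most $5t$, both inequalities hold before clipping. In that case the clipping has no effect, since $|\langle u,Sh\rangle|\le\sqrt{3\mu}$. ∎

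**Lemma D.3 (median of means).** *Let $\Theta$ and $\mathcal Z$ be finite sets, let $X:\Theta\times\mathcal Z\to\mathbb R$, and let $n\ge1$ be an integer. There is a set of at most $|\Theta|^{n\lceil8\log(2|\mathcal Z|)\rceil}$ functions on $\mathcal Z$ with the following property. For every distribution of $\theta\in\Theta$, some function $f$ in the set satisfies*

$$|f(z)-\mathbb E_\theta X(\theta,z)|\le2\big(\mathbb E_\theta X(\theta,z)^2/n\big)^{1/2}\quad\text{for all }z\in\mathcal Z.$$

*Proof.* Let $b=\lceil8\log(2|\mathcal Z|)\rceil$. Each array $(\theta_{ij})\in\Theta^{b\times n}$ defines a function

$$f(z)=\operatorname{median}_{i\le b}\ \frac1n\sum_{j\le n}X(\theta_{ij},z).$$

Draw the array i.i.d. from the given distribution. By Chebyshev's inequality and the median bound, the inequality fails at a given $z$ with probability at most $1/(2|\mathcal Z|)$. Hence some array works for all $z$. ∎

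**Proposition D.4 (uniform cover of a hidden layer).** *Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let $0<\eta<1$. Consider the functions*

$$g(h',h)=\langle VDh',\sigma(UDh)\rangle,\qquad h',h\in\mathbb B,$$

*where $U,V\in\mathbb R^{w\times W}$ are contractions and $w\le W$. They have an $\eta$-cover in the supremum norm of log-cardinality $\widetilde O(\nu^2/\eta^2)$. If $\sigma$ is positively homogeneous, the same bound holds with $w$ unrestricted.*

*Proof.*

*Step 1: a random neuron.* Let $U_j,V_j$ be the rows of $U,V$, and put $a_j=U_j^\top DU_j+V_j^\top DV_j$. Then $\sum_ja_j\le2\mu$. Set

$$m_j=1+\lfloor wa_j/\mu\rfloor,\qquad\pi_j=m_j\Big/\sum_im_i.$$

Since $\sum_im_i\le3w$, we have $a_j\le3\mu\pi_j$. If $w\le W$, each $\pi_j$ lies in a fixed set of at most $9W^2$ fractions. Define

$$u_j=\frac{S^{-1}DU_j}{\sqrt{\pi_j}},\qquad v_j=\frac{S^{-1}DV_j}{\sqrt{\pi_j}},\qquad\sigma_\pi(s)=\frac{\sigma(\sqrt\pi\,s)}{\sqrt\pi}.$$

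Then $\|u_j\|^2,\|v_j\|^2\le3$. Each $\sigma_\pi$ is $1$-Lipschitz and vanishes at zero.

Fix $h',h\in\mathbb B$ and draw $J$ with law $(\pi_j)$. Put

$$\alpha=\langle v_J,Sh'\rangle,\qquad\beta=\langle u_J,Sh\rangle,\qquad Y=\alpha\,\sigma_{\pi_J}(\beta).$$

These variables satisfy

$$\mathbb EY=g(h',h),\qquad\mathbb E\alpha^2=\|VDh'\|^2\le1,\qquad\mathbb E\beta^2\le1,\qquad|\alpha|,|\beta|\le\sqrt{3\mu}.$$

*Step 2: all thresholds.* Let $t_k=2^{-k}\sqrt\mu$, and let $K$ be the least integer with $21t_K\le\eta/2$. Then $t_K\ge\eta/84$ and $K=\widetilde O(1)$.

For each $0\le k\le K$, apply Lemma D.2 with $t=t_k$ and $\delta=(t_K/(10\mu))^2$. Use it to encode $v_J,u_J,h',h$, with independent randomness throughout. Let $\hat\alpha_k,\hat\beta_k$ be the decoded estimates of $\alpha,\beta$. Set

$$Y_k=\hat\alpha_k\,\sigma_{\pi_J}(\hat\beta_k),\qquad Y_{-1}=0.$$

With probability at least $1-2\delta$, both decodings at level $k$ succeed. In that case

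$$|Y_k-Y|\le|\hat\alpha_k-\alpha||\hat\beta_k|+|\alpha||\hat\beta_k-\beta|\le10t_k(|\alpha|+|\beta|).$$

In every case $|Y_k-Y|\le7\mu$. Therefore

$$\|Y_k-Y\|_{L^2}\le20t_k+7\mu\sqrt{2\delta}\le21t_k.$$

We also have $\|Y\|_{L^2}\le\sqrt{3\mu}\le2t_0$. It follows that

$$\|Y_k-Y_{k-1}\|_{L^2}\le63t_k\quad(0\le k\le K),\qquad|\mathbb EY_K-g(h',h)|\le\eta/2.\tag{D.1}$$

*Step 3: separating the network from the input.* Let $\theta_k$ consist of $\pi_J$ and the sketches of $v_J,u_J$ at levels $k$ and $k-1$. Let $z_k$ consist of the sketches of $h',h$ at those levels. Level $-1$ is omitted. For positively homogeneous $\sigma$ we also omit $\pi_J$, because $\sigma_\pi=\sigma$.

Then $Y_k-Y_{k-1}=X_k(\theta_k,z_k)$ for a fixed function $X_k$. The variables $\theta_k$ and $z_k$ are independent. The law of $\theta_k$ depends only on $(U,V)$, and the law of $z_k$ depends only on $(h',h)$. They range over fixed sets $\Theta_k,\mathcal Z_k$ of log-cardinality $\widetilde O(\mu/t_k)$.

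Apply Lemma D.3 to $X_k$ with $n_k=\lceil(252(K+1)t_k/\eta)^2\rceil$. Let $f_k$ be the function it provides for the law of $\theta_k$, and define

$$\hat g(h',h)=\sum_{k=0}^K\mathbb E f_k(z_k).$$

The function $\hat g$ is determined by $f_0,\dots,f_K$. By Jensen's inequality and (D.1), every $(h',h)$ satisfies

$$|\hat g(h',h)-g(h',h)|\le\frac\eta2+\sum_{k=0}^K\frac{2\cdot63\,t_k}{\sqrt{n_k}}\le\eta.$$

*Step 4: counting.* Since $t_k\ge\eta/84$, we have $n_k=\widetilde O(t_k^2/\eta^2)$. The logarithm of the number of possible functions $\hat g$ is therefore at most

$$\sum_{k=0}^Kn_k\lceil8\log(2|\mathcal Z_k|)\rceil\log|\Theta_k|=\sum_{k=0}^K\widetilde O\Big(\frac{t_k^2}{\eta^2}\cdot\frac{\mu}{t_k}\cdot\frac{\mu}{t_k}\Big)=\widetilde O\Big(\frac{\nu^2}{\eta^2}\Big).\qquad∎$$

**Proposition D.5 (the two ends of the network).** *Let $0<\eta<1$. Each of the following classes has an $\eta$-cover of log-cardinality $\widetilde O(\nu^2/\eta^2)$.*

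*(a) The tuples $(DV^\top x_i)_{i\le N}$, where $\|x_i\|\le1$ are fixed and $V$ is a contraction. The metric is the largest Euclidean distance over $i$.*

*(b) The matrices $UD$, where $U\in\mathbb R^{w\times W}$ is a contraction and $w\le W$ is fixed. The norm is the largest Euclidean norm of a row.*

*Proof.* (a) Each column $v_k$ of $V$ has norm at most $1$. Cover $(\langle v_k,x_i\rangle)_i$ to accuracy $\eta_k=\eta/\sqrt{\mu D_k}$. Use Lemma F.2 if $\eta_k<1$, and the zero vector otherwise. The squared error is at most $\sum_kD_k^2\eta_k^2=\eta^2$. The log-cardinality is $\widetilde O(\sum_k\eta_k^{-2})=\widetilde O(\mu^2/\eta^2)$.

(b) Round the entries of column $k$ of $UD$ toward zero, to integer multiples of $\eta\sqrt{D_k/\mu}$. Every row moves by at most $\eta$. Column $k$ has norm at most $D_k$, so the squares of all the resulting integers sum to at most $\sum_k\mu D_k/\eta^2=\mu^2/\eta^2$. The same then holds for their absolute values. There are at most $(2W^2+1)^{\mu^2/\eta^2}$ such integer matrices. ∎

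## E Lower Bounds

In this section $\sigma$ is the ReLU. Fix an integer $T\ge1$, and put $k=2^T$ and $m=1024T^2$. Define

$$n_0=1,\qquad R_t=\lfloor2n_{t-1}/T\rfloor,\qquad n_t=2n_{t-1}+R_t\quad(1\le t\le T),\qquad n=n_T.$$

Then $2n_{t-1}\le n_t\le4n_{t-1}$ and $k\le n\le(1+1/T)^Tk\le ek$.

### E.1 Nested Codes

**Lemma E.1.** *For $1\le t\le T$ there is a matrix $H_t\in\{0,1\}^{R_t\times n_t}$ with at most $m$ ones in each row and column, such that the following holds. If $v\in\{0,1\}^{n_t}$ has $w\le n_t/m$ ones, then $H_tv$ has at least $w$ odd entries.*

*Proof.* If $R_t<256T$, then $n_t<T(R_t+1)+R_t<m$, and $H_t=0$ works.

Otherwise, draw the entries independently as Bernoulli variables with mean $\theta=128T/R_t\le1/2$. Since $n_t\le4TR_t$, the condition $w\le n_t/m$ implies $2\theta w\le1$. Each entry of $H_tv$ is then odd with probability

$$\frac{1-(1-2\theta)^w}{2}\ge\frac{\theta w}{2}.$$

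The number of odd entries is binomial with mean at least $64Tw$. By Chernoff's bound, it is below $w$ with probability at most $e^{-8Tw}$. Since $n_t\le e^{2T}$, the union bound over nonzero $v$ is at most $\sum_{w\ge1}e^{-6Tw}<1/2$.

Each row or column has an expected number of ones between $128T$ and $512T^2$. It exceeds twice this expectation with probability at most $e^{-128T/3}$. There are at most $2n_t$ rows and columns, so the total failure probability is less than $1$. ∎

The kernel of $H_t$ modulo $2$ has dimension at least $2n_{t-1}$. After permuting the columns, every binary word of length $2n_{t-1}$ is therefore the prefix of a kernel vector.

We define encodings $\mathrm{Enc}_t:\{0,1\}^{2^t}\to\{0,1\}^{n_t}$ recursively. The map $\mathrm{Enc}_0$ is the identity. For a message with halves $\beta^0,\beta^1$, the map $\mathrm{Enc}_t$ returns a kernel vector with prefix $(\mathrm{Enc}_{t-1}(\beta^0),\mathrm{Enc}_{t-1}(\beta^1))$.

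Given a message $\beta\in\{0,1\}^k$ and an address $a\in\{0,1\}^T$, define the *honest words* by

$$c^T=\mathrm{Enc}_T(\beta),\qquad c^{t-1}_j=c^t_{j+a_tn_{t-1}}\quad(j\le n_{t-1}).$$

The word $c^0$ is the addressed bit of the message, which we denote by $\beta_a$.

### E.2 Checking a Certificate

A certificate is a tuple $u=(u^0,\dots,u^T)$ with $u^t\in\mathbb R^{n_t}$. Let $\mathcal J$ be the set of even integers in $[0,m]$. Put $g_0(s)=s$ and $g_1(s)=1-s$. Define

$$
\begin{aligned}
P(a,u)={}&\sigma(1-u^0)+\sum_{t=0}^T\frac1{n_t}\sum_{j\le n_t}\operatorname{dist}(u^t_j,\{0,1\})+\sum_{t=1}^T\frac1{n_t}\sum_{i\le R_t}\operatorname{dist}\big((H_tu^t)_i,\mathcal J\big)\\
&+\sum_{t=1}^T\frac1{n_{t-1}}\sum_{j\le n_{t-1}}\ \sum_{b\in\{0,1\}}\ \sum_{\pm}\sigma\Big(\pm\big(u^{t-1}_j-u^t_{j+bn_{t-1}}\big)-g_b(a_t)\Big).
\end{aligned}
$$

The four terms test, in order, that the final bit is one, that the words are binary, that they pass the parity checks, and that each is copied from the addressed block of the word above it.

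An *anchor* for $c^T$ is a function $\Psi:\mathbb R^n\to[0,\infty)$ with three properties:

- $\Psi(c^T)=0$;
- $\Psi$ is $(1/n)$-Lipschitz in the $\ell_1$ norm;
- $\Psi(v)\ge\|v-c^T\|_1/n$ for every binary $v$.

**Lemma E.2.** *Let $\Psi$ be an anchor for $\mathrm{Enc}_T(\beta)$, let $a\in\{0,1\}^T$, and put $V(u)=P(a,u)+\Psi(u^T)$. If $\beta_a=1$, then $V$ vanishes at a binary certificate. If $\beta_a=0$, then $V(u)\ge\gamma_0:=1/(16m^2)$ for every real certificate $u$.*

*Proof.* If $\beta_a=1$, every term vanishes at the honest words.

Let $\beta_a=0$. Suppose first that $u$ is binary and that $V=V(u)<1/(8m)$. Put $e_t=\|u^t-c^t\|_1/n_t$. The anchor gives $e_T\le V$.

Assume that $e_t\le V$. The copying terms with $b=a_t$ give

$$e_{t-1}\le V+\frac{n_t}{n_{t-1}}e_t\le5V\le\frac1m.$$

If $t>1$, apply Lemma E.1 to $u^{t-1}-c^{t-1}$ modulo $2$. It shows that $H_{t-1}u^{t-1}$ has at least $n_{t-1}e_{t-1}$ odd entries. The parity terms then force $e_{t-1}\le V$, and the induction continues.

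At $t=1$ we obtain $e_0<1$, so $u^0=\beta_a=0$. The first term of $P$ is then $1$, a contradiction. Hence $V\ge1/(8m)$ at every binary certificate.

Now let $u$ be real, and let $\bar u$ be its coordinatewise nearest binary certificate. The second term of $P$ gives $\sum_t\|u^t-\bar u^t\|_1/n_t\le V(u)$. In this weighted norm, $V$ is $(m+15)$-Lipschitz. Indeed, the parity terms contribute at most $m$, the copying terms at most $4+8$, and each of the other three terms at most $1$. Therefore

$$\frac1{8m}\le V(\bar u)\le(m+16)V(u)\le2m\,V(u).\qquad∎$$

### E.3 From Certificates to Networks

We say that a family of networks *$\gamma$-shatters* a set of points if, for every subset, some member has robust margin at most $0$ on that subset and at least $\gamma$ on the remaining points.

**Proposition E.3.** *There are $\rho\in(0,1]$ and $\gamma\in[cT^{-C},1]$ for which the following holds. The networks below have two layers, spectral norms at most $1$, input dimension at most $8k$ and width at most $CkT^C$.*

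*(a) Some $k$ points of the unit ball are $\gamma$-shattered by networks that differ only in one fixed row of $A_1$.*

*(b) Some $k^2$ points of the unit ball are $\gamma$-shattered.*

*Proof.*

*Step 1: realizing $P$.* Use the variables $\xi=(a,1)$ and $\omega=(u^t/\sqrt{n_t})_{t\le T}$. The last coordinate of $\xi$ supplies the biases. Each distance function in $P$ is a combination of $O(m)$ ReLUs, with coefficients of size at most $2$ and breakpoints in $[0,m]$. Write each resulting term $n_t^{-1}\sigma(\cdot)$ as $n_t^{-1/2}\sigma(n_t^{-1/2}\,\cdot)$, and call it a neuron of level $t$.

Level $t$ has at most $CT^Cn_t$ neurons, so the output weights have norm at most $CT^C$. Each preactivation involves at most $CT^C$ of the variables $u^t_j,u^{t+1}_j,\xi_i$, with coefficients of size at most $CT^C/\sqrt{n_t}$. Each variable $u^t_j$ occurs in at most $CT^C$ neurons. By Cauchy–Schwarz and $n_{t+1}\le4n_t$, the squared preactivations sum to at most $CT^C(\|\xi\|^2+\|\omega\|^2)$. Thus the first layer has spectral norm at most $CT^C$.

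*Step 2: the anchor for (a).* Take

$$\Psi(v)=\sigma\Big(\frac{\langle\mathbf 1-2c^T,v\rangle+\|c^T\|_1}{n}\Big).$$

For binary $v$ this equals $\|v-c^T\|_1/n$, so it is an anchor. It is a single neuron with output weight $1$, and its row has norm at most $\sqrt2$ in the variables $(\xi,\omega)$. No other weight depends on the message. The $k$ points correspond to the $k$ addresses.

*Step 3: the anchor for (b).* Given $k$ messages, let $Z\in\{0,\pm1\}^{n\times k}$ have their encodings as columns, with a sign attached to each entry. By Lemma F.4 and $k\le n$, the signs can be chosen so that $\|Z\|\le C\sqrt n$.

Append a block $\xi'\in\mathbb R^k$ to $\xi$, and take

$$\Psi(v)=\frac1n\sum_{j\le n}\operatorname{dist}\big(v_j+(Z\xi')_j,\{0,2\}\big).$$

Let $\xi'=e_i$ and let $v$ be binary. The $j$th distance is $0$ if $v_j=|Z_{ji}|$ and is $1$ otherwise. So $\Psi$ is an anchor for the $i$th codeword. Realize it with $O(n)$ neurons of level $T$. The norm bounds of Step 1 persist because $\|Z\|/\sqrt n\le C$. The $k^2$ points correspond to the pairs $(a,i)$.

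*Step 4: scaling.* In both cases, $P+\Psi$ is a network $f(\xi,\omega)$ whose layers have spectral norms at most some $\Lambda\in[1,CT^C]$. Its input dimension is at most $T+1+k+2n\le8k$.

Put $H=\sqrt{T+2}$. This bounds the norm of every $\xi$ used above, and the norm of $\omega$ for every binary certificate. Set $\rho=\gamma_0/(2H\Lambda^2)$. Take the points $x=(\xi/H,0)$ and the networks

$$F(x',x'')=\frac{\rho}{H\Lambda^2}\,f\big(Hx',\,Hx''/\rho\big).$$

By homogeneity, $F$ can be written with both spectral norms at most $1$.

If the addressed bit is $1$, let $\omega$ be the honest certificate. The perturbation $(0,\rho\omega/H)$ has norm at most $\rho$ and makes $F$ vanish.

If the addressed bit is $0$, Lemma E.2 gives $f(\xi,\omega)\ge\gamma_0$ for all $\omega$. Perturbing $x'$ by at most $\rho$ changes $f$ by at most $\Lambda^2H\rho=\gamma_0/2$. The robust margin is therefore at least $\rho\gamma_0/(2H\Lambda^2)=\rho^2$. We take $\gamma=\rho^2$. ∎

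**Proof of Theorem 3.3.** (a) Let $k$ be the largest power of two with $8k\le\nu$. The networks of Proposition E.3(b) have $\operatorname{rank}A_1\le\nu$, so they belong to the class. Repeat each of the $k^2$ points $b=\lfloor N/k^2\rfloor\ge N/(2k^2)$ times, and fill the rest of the sample arbitrarily.

Let $S_i$ be the sum of the signs at the copies of point $i$. Choose a network whose robust loss is $1$ where $S_i\ge0$ and at most $1-\gamma$ where $S_i<0$. This choice does not depend on the signs of the filler points, so they contribute zero in expectation. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{b/2}$. Hence

$$\mathfrak R_\Delta\ge\frac{\gamma}{N}\sum_{i\le k^2}\mathbb E\max(-S_i,0)\ge\frac{\gamma k^2}{2N}\sqrt{\frac b2}\ge\frac{\gamma k}{4\sqrt N}.$$

Since $k>\nu/16$ and $\gamma\ge c/\log^C\nu$, part (a) follows.

(b) Take $\nu=\sqrt N$ in this construction and multiply $A_1$ by $\nu^{-1/p}$. Both layers now have Schatten $p$ norm at most $1$. The same argument applies with $\gamma\nu^{-1/p}$ in place of $\gamma$. ∎

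**Proof of Theorem 3.4.** Choose a power of two $k\in[2N,4N)$, and take the uniform distribution on the points of Proposition E.3(a). Let $M_2$ be the common second layer. Let $M_1$ be the common first layer with the variable row set to zero. That row has norm at most $\|A_1\|\le1$.

Given a sample, choose the network with robust margin at least $\gamma$ on the observed points and at most $0$ on the others. Its empirical robust loss is $0$. At least half of the points are unobserved, so its expected robust loss is at least $1/2$. ∎

## F Known Results

**Lemma F.1** ([3, Lemma A.5]; [9, Theorem 3.3]). *Consider a class of $[0,1]$-valued functions with covering numbers $\mathcal N(\epsilon)$ in the maximum norm on a sample of size $N$. For every $\alpha>0$, its empirical Rademacher complexity satisfies*

$$\mathfrak R\le4\alpha+\frac{12}{\sqrt N}\int_\alpha^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon.$$

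*With probability at least $1-\delta$ over an i.i.d. sample, the mean of every function in the class exceeds its sample mean by at most $2\mathfrak R+3\sqrt{\log(2/\delta)/(2N)}$.*

**Lemma F.2** ([25, Theorem 4]). *Let $\|x_i\|\le1$ for $i\le N$, and let $0<\eta<1$. The set $\{(\langle v,x_i\rangle)_i:\|v\|\le1\}$ has an $\eta$-cover in the maximum norm of log-cardinality at most $C\eta^{-2}\log(2N/\eta)$.*

**Lemma F.3** (little Grothendieck theorem; see [18, Section 5]). *Suppose $\|Gt\|\le\varrho$ for all $t\in[-1,1]^n$. Then there is a probability vector $\lambda$ such that*

$$\|Gt\|^2\le\frac\pi2\varrho^2\sum_j\lambda_jt_j^2\quad\text{for all }t\in\mathbb R^n.$$

*Equivalently, $G=R^\top\operatorname{diag}(b)$ with $\|R\|\le1$ and $b_j=\varrho\sqrt{\pi\lambda_j/2}$.*

**Lemma F.4** ([20, Theorem 4.4.5]). *An $n\times k$ matrix with independent mean-zero entries in $[-1,1]$ has spectral norm at most $C(\sqrt n+\sqrt k)$ with positive probability.*
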